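# A Critical Dimension for Loss-Aware Doubly-Anchored Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kepplinger and Vidyashankar (2026) intersect a source-centered and a target-centered divergence ball and prove risk bounds for the resulting loss-agnostic weights. The sampling term in these bounds has order $n^{-1/2}$ in every dimension. We determine how far this rate extends to their loss-aware problem, in which an adversary moves covariates toward high conditional risk. Let the conditional risk be $s$-Hölder and the target ball be Hellinger. Even with known, bounded covariate densities and only two hypotheses, the rate $n^{-1/2}$ is attainable on $[0,1]^d$ if and only if $d\le\min\{2s,2\}$. On the torus it is attainable if and only if $d\le\min\{2s,4\}$. Beyond these thresholds the minimax rate is $(\log n/n)^{s/(2s+d)}$ with a Hellinger source ball, and is smaller by exactly a factor $\log n$ with a Kullback–Leibler source ball. The obstruction is that part of the worst-case law condenses at a maximizer of the conditional risk. Near a fixed condensing instance, a Kullback–Leibler source anchor improves on the target ball alone by a power of $n$.

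**Keywords:** domain adaptation, distributionally robust optimization, Hellinger distance, minimax lower bounds, functional estimation, phase transition

## 1 Introduction

A robust risk can guide learning only if it can be estimated. Kepplinger and Vidyashankar (2026), henceforth KV, define a robust risk for unsupervised domain adaptation by intersecting two divergence balls, one around each domain. Each ball uses Kullback–Leibler divergence (KL) or squared Hellinger distance (HD). They study the pairings KL/KL, HD/HD and KL/HD, with the source divergence named first.

The finite-sample theory of KV covers weights that do not depend on the loss. For a known likelihood ratio and a fixed VC-type class, its sampling error is of order $n^{-1/2}$ for all three pairings. Their Section 5 introduces a loss-aware criterion, in which the adversary tilts the covariate law toward high conditional risk. They give dual formulas and an iteration for it, without a finite-sample guarantee. They also leave open what the source ball contributes beyond the target ball.

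This paper makes three contributions to these questions.

First, we identify an exponent $\kappa$, determined by the domain and the smoothness $s$ of the conditional risk, that governs the Hellinger adversary. It equals $d/\min\{s,1\}$ on the cube and $d/\min\{s,2\}$ on the torus. When $\kappa\le2$, worst-case densities exist and are uniformly bounded. When $\kappa>2$, a positive fraction of the adversary's mass can collapse onto a point.

Second, we find the minimax rates, including logarithms, for both pairings with a Hellinger target ball. The same rates hold for estimating the robust risk and for choosing the better of two classifiers. The lower bounds apply to every procedure and to every pair of covariate densities bounded above and below.

| Pairing | $\kappa\le2$ | $\kappa>2$ |
|---|---|---|
| HD/HD, or HD target ball alone | $\asymp n^{-1/2}$ | $\asymp(\log n/n)^{s/(2s+d)}$ |
| KL/HD | $\asymp n^{-1/2}$ | $\asymp(\log n/n)^{s/(2s+d)}/\log n$ |
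| KL/KL | $\asymp n^{-1/2}$ | $\lesssim n^{-1/2}+n^{-2s/(2s+d)}$ |

*Table 1: The rates of Theorem 7.*

The transition is discontinuous. On the unit square, the exponent is $1/2$ at $s=1$ and is below $1/4$ for every $s<1$. On $[0,1]^3$, no finite smoothness restores the rate $n^{-1/2}$.

Third, we measure the statistical contribution of the source anchor to a Hellinger target ball. In the worst case an HD anchor leaves the rate unchanged and a KL anchor saves one logarithm. Near a fixed condensing instance, a KL anchor saves a power of $n$.

All results concern the covariate-level criterion of KV's Section 5.1. They assume a margin between the robust risk and the largest conditional risk.

### 1.1 Example: a risk that peaks at a corner

Let the target law be uniform on $[0,1]^d$ with $d\ge3$, and let the conditional risk be $1-f$, where $f(x)=\max_ix_i$. Consider a Hellinger ball of radius $\rho_T<2$ alone. A density $q$ belongs to it when $\int\sqrt q\ge A:=1-\rho_T/2$.

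By Cauchy–Schwarz, the nonnegative function that meets this constraint with the least $\int fq$ is proportional to $f^{-2}$. Since $\int f^{-1}=d/(d-1)$ and $\int f^{-2}=d/(d-2)$, its mass is
$$
A^2\,\frac{(d-1)^2}{d(d-2)}.
$$
If this is less than one, the adversary places the remaining mass at the origin. For $d=10$ this happens as soon as $\rho_T>0.0124$. The robust risk then depends to first order on the value of a regression function at one point. For $d\le2$ the function $f^{-2}$ is not integrable, and no mass is ever left over.

### 1.2 Setup and assumptions

Let $\mathcal X=[0,1]^k\times\mathbb T^{d-k}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $0\le k\le d$. The cube is $k=d$ and the torus is $k=0$. Integrals are with respect to Lebesgue measure, and $|E|$ is the volume of $E$.

The source and target covariate laws $P_S,P_T$ have densities $p_S,p_T$. We observe $n$ independent labeled source points. A hypothesis $h$ has loss $L_h\in[0,1]$ and conditional risk $G_h(x)=\mathbb E[L_h\mid X=x]$.

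For a probability density $q$ and $j\in\{S,T\}$, put $D_j(q)=\int p_j\,\phi_j(q/p_j)$. Here $\phi_j(u)=u\log u-u+1$ for KL and $\phi_j(u)=(\sqrt u-1)^2$ for HD. For finite radii, let $\mathcal U=\{q:D_S(q)\le\rho_S,\ D_T(q)\le\rho_T\}$ and
$$
\Psi(G)=\sup_{q\in\mathcal U}\int Gq,\qquad
\Psi_T(G)=\sup_{q:\,D_T(q)\le\rho_T}\int Gq .
$$
Then $\Psi(G_h)$ is the value denoted $\Psi^X_{S,T}(h)$ by KV. Both functionals are monotone, commute with the addition of constants, and are 1-Lipschitz in the supremum norm.

**Assumption 1 (Bounded overlap).** For some $\omega\in(0,1]$, we have $\omega\le p_S,p_T\le1/\omega$.

**Assumption 2 (Radii).**

(a) Some bounded density $q_0$ satisfies $D_j(q_0)\le\rho_j-\sigma$ for both $j$, with $\sigma>0$.

(b) The target constraint is not redundant: some density $q_1$ has $D_S(q_1)\le\rho_S$ and $D_T(q_1)>\rho_T$.

Assumption 2 follows from two conditions used by KV. Their target feasibility gives $D_S(p_T)\le\rho_S$, and their exclusion of the source endpoint is $0<\rho_T<D_T(p_S)$. Under these, take $q_1=p_S$ and $q_0=(1-t)p_T+tp_S$ with $t>0$ small. A Hellinger target ball alone is the case HD/HD with $\rho_S=2$ and $0<\rho_T<2$.

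For $s>0$, let $\|G\|_{C^s}$ be the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the derivatives of top order. Fix $\Lambda\ge1$, and for $0<\gamma\le 1$ put
$$
\Sigma=\{G:0\le G\le1,\ \|G\|_{C^s}\le\Lambda\},\qquad
\Sigma_\gamma=\{G\in\Sigma:\max G-\Psi_T(G)\ge\gamma\}.
$$
We call $\max G-\Psi_T(G)$ the *margin*. A positive margin forces a positive total dual multiplier, as KV assume for their formulas. It excludes degenerate cases such as constant $G$, where every feasible law is optimal. The class $\Sigma_\gamma$ does not depend on the source ball. Finally, define
$$
s_i=\begin{cases}\min\{s,1\},&i\le k,\\ \min\{s,2\},&i>k,\end{cases}
\qquad
\kappa=\sum_{i=1}^d\frac1{s_i},
\qquad
\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}.
$$

We study two minimax risks.

- **Evaluation.** The data are $(X_i,L_i)$ with $X_i\sim p_S$, $L_i\in[0,1]$ and $\mathbb E[L_i\mid X_i]=G(X_i)$. Put $\mathcal M_n=\inf_{\widehat\Psi}\sup\mathbb E|\widehat\Psi-\Psi(G)|$, where the supremum is over all such laws with $G\in\Sigma_\gamma$.
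- **Learning.** Labels are binary with regression function $\eta$, the loss is zero–one, and the hypotheses are the constants $0$ and $1$. Thus $G_0=\eta$ and $G_1=1-\eta$. Put $\mathcal E_n=\inf_{\widehat h}\sup\mathbb E[\Psi(G_{\widehat h})-\min_h\Psi(G_h)]$, where the supremum is over $\eta$ with $\eta,1-\eta\in\Sigma_\gamma$.

Choosing the smaller of two estimated values gives $\mathcal E_n\le2\mathcal M_n$. Procedures may use $p_S$ and $p_T$, so the lower bounds hold for any amount of unlabeled data. Section 4.3 treats estimated densities. Positive constants $c,C$ may change from line to line and do not depend on $n$ or on the member of the class.

## 2 Related Literature

Duchi and Namkoong (2021) prove minimax lower bounds for divergence balls around a joint law. In their setting the loss that the adversary tilts is observed, and slow growth of $\phi$ lets rare events carry substantial adversarial mass. The logarithm in our KL/HD rate has the same origin. In our setting, however, the tilted quantity is an unobserved regression function.

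Duchi, Hashimoto and Namkoong (2023) study shifts of the covariate marginal for subpopulations and for Rényi balls of order greater than one. They obtain nonparametric rates and show that dependence on the dimension is unavoidable. Jeong and Namkoong (2020) and Subbaswamy, Adams and Saria (2021) construct debiased root-$n$ estimators for worst-case subpopulations under nuisance-rate conditions. Spini (2026) does so for a KL measure of robustness to covariate shift, and our KL/KL bound is in the same spirit. The ambiguity sets in these works are uniformly integrable, so they exclude condensation.

Singular optimizers are known in deterministic problems. Bayraksan and Love (2015) explain that divergences with finite recession slope can charge scenarios of nominal probability zero. Borwein and Lewis (1993) relate the existence of maximum-entropy densities, notably for Burg entropy, to dimension and smoothness through an integrability test. Theorem 5 is a quantitative two-ball counterpart of that idea. To our knowledge, the statistical transition and the rates for the two Hellinger-target pairings are new.

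The statistical tools we borrow are one-step bias correction, the regression rates of Stone (1982), and testing against a bump at an unknown location (Lepski, 1993; Tsybakov, 2009).

## 3 Geometry of the loss-aware adversary

We begin with two elementary facts.

First, as $\tau\to\infty$, the density $(q\wedge\tau)/\int(q\wedge\tau)$ tends to $q$ in $L^1$. Each divergence that is finite at $q$ also converges, by dominated convergence. Mixing with $q_0$ before truncating shows that the suprema defining $\Psi$ and $\Psi_T$ may be restricted to bounded densities.

Second, every $q$ in the target ball satisfies
$$
\int\sqrt{qp_T}\ge A, \tag{1}
$$
where $A=1-\rho_T/2$ for HD and $A=\exp(-\rho_T/2)$ for KL. For KL this is Jensen's inequality. For HD it is equivalent to membership in the ball, and Assumption 2 gives $0<A<1$.

### 3.1 Condensation

For a continuous $f\ge0$ with $\int f^{-2}<\infty$, define
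$$
Z_1(f)=\int\frac{p_T}{f},\qquad Z_2(f)=\int\frac{p_T}{f^2},\qquad
q_f=\frac{p_T}{Z_2(f)f^2},\qquad \mu(f)=1-\frac{A^2Z_2(f)}{Z_1(f)^2}.
$$
We have $\int\sqrt{q_fp_T}=Z_1/\sqrt{Z_2}$. For an HD target ball, $\mu(f)$ therefore has the sign of $\rho_T-D_T(q_f)$.

**Lemma 1 (Leftover mass).** *Let the target divergence be HD. Every $q$ in the target ball satisfies $\int fq\ge A^2/Z_1(f)$. If $\mu=\mu(f)>0$, this inequality is strict for every such $q$. In that case, for any density $u$, the density $q=(1-\mu)q_f+\mu u$ lies in the target ball and*
$$
\int fq=\frac{A^2}{Z_1(f)}+\mu\int fu .
$$

*Proof.* By (1) and Cauchy–Schwarz, $A^2\le(\int\sqrt{qp_T})^2\le Z_1\int fq$. Equality would force $q=q_f$. But $\int fq_f=Z_1/Z_2=A^2/\{(1-\mu)Z_1\}$, which exceeds $A^2/Z_1$ when $\mu>0$. The same identity gives the display. Finally, $\int\sqrt{(1-\mu)q_fp_T}=A$, and adding $\mu u$ can only increase this integral. ∎

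### 3.2 Level sets and the price of slack

**Lemma 2 (Level sets).** *For $G\in\Sigma$ and $0<\theta\le1$, let $E_\theta=\{G\ge\max G-\theta\}$.*

(i) *We have $|E_\theta|\ge c\,\theta^\kappa$.*

(ii) *If $P_T(E_\theta)\le A^2/4$, the margin of $G$ is at least $\theta A^2/4$.*

*Proof.* (i) Let $x^*$ maximize $G$. If $s>1$, the partial derivatives in the periodic directions vanish at $x^*$. The Hölder condition for $s\le1$, or Taylor's formula for $s>1$, gives
$$
G(x^*)-G(x)\le C\sum_i|x_i-x_i^*|^{s_i}.
$$
Hence $E_\theta$ contains a box with sides $c\,\theta^{1/s_i}$.

(ii) For $q$ in the target ball, (1) and Cauchy–Schwarz give $A\le P_T(E_\theta)^{1/2}+(\int_{E_\theta^c}q)^{1/2}$. Thus $q$ has mass at least $A^2/4$ outside $E_\theta$. ∎

For Section 5 we also need the class on which the source ball lowers the value by a fixed amount,
$$
\Sigma_\gamma^S=\{G\in\Sigma:\Psi_T(G)-\Psi(G)\ge\gamma\}.
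$$
On both $\Sigma_\gamma$ and $\Sigma_\gamma^S$ we have $\Psi(G)\le\max G-\gamma$.

**Lemma 3 (Price of slack).** *There are constants $c,\tau_0>0$ with the following property. Let $q\in\mathcal U$ and $\Delta\ge0$, and suppose that either*

(i) *$G\in\Sigma_\gamma\cup\Sigma_\gamma^S$ and $D_j(q)\le\rho_j-\Delta$ for both $j$, or*

(ii) *$G\in\Sigma_\gamma^S$ and $D_S(q)\le\rho_S-\Delta$.*

*Then some $q'\in\mathcal U$ satisfies $q'\le\max\{q,\tau_0\}$ and $\int Gq'\ge\int Gq+c\Delta$.*

*Proof.* We first find a density $q^+\le\tau_0$ with $\int Gq^+\ge\Psi(G)+\gamma/2$.

In case (i), take the uniform density on $E_{\gamma/2}$ and use Lemma 2(i).

In case (ii), take a finite $\gamma/8$-net of $\Sigma$ in the supremum norm. For each net point choose a bounded density in the target ball that is $\gamma/4$-optimal for $\Psi_T$. Let $q^+$ be the density attached to the net point nearest $G$. Then $\int Gq^+\ge\Psi_T(G)-\gamma/2\ge\Psi(G)+\gamma/2$.

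By Assumption 1, $D_j(q^+)\le C_1$ for a constant $C_1\ge\max\{\rho_S,\rho_T\}$. Put $t=\Delta/C_1\le1$ and $q'=(1-t)q+tq^+$. Convexity gives $D_j(q')\le D_j(q)+\Delta$. In case (ii), the target constraint holds because $q$ and $q^+$ both satisfy it. Thus $q'\in\mathcal U$ in both cases, and the objective has increased by at least $t\gamma/2$. ∎

**Lemma 4 (Stability).** *For $G\in\Sigma_\gamma\cup\Sigma_\gamma^S$ and $q,\tilde q\in\mathcal U$,*
$$
\int\frac{(q-\tilde q)^2}{(1+q+\tilde q)^{3/2}}\le C\Big\{2\Psi(G)-\int Gq-\int G\tilde q\Big\}.
$$

*Proof.* The second derivative of $u\mapsto p_j\phi_j(u/p_j)$ is $1/u$ for KL and $\sqrt{p_j}/(2u^{3/2})$ for HD. Both are at least $c(1+u)^{-3/2}$. The midpoint $(q+\tilde q)/2$ therefore satisfies both constraints with slack at least a constant times the left side. Apply Lemma 3(i) to the midpoint and use $\int Gq'\le\Psi(G)$. ∎

### 3.3 Bounded adversaries

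We call the following three cases *regular*:

- (R1) any pairing, $\kappa\le2$, and $G\in\Sigma_\gamma$;
- (R2) KL/KL and $G\in\Sigma_\gamma$;
- (R3) KL/HD and $G\in\Sigma_\gamma^S$.

**Theorem 5 (Bounded worst-case densities).** *In each regular case, $\Psi(G)$ is attained by a density $q_G\le C$, where $C$ does not depend on $G$.*

**Idea of the proof.** If an optimal density has a tall spike, moving mass from the spike to other points of nearly maximal risk costs little and creates slack. By Lemma 3, slack has a positive price. The density must therefore be large throughout the near-maximal region, and for $\kappa\le2$ this requires too much mass.

*Proof.* **Step 1: a capped problem.** Fix $\tau\ge\max\{\tau_0,\|q_0\|_\infty\}$. The set $\mathcal U_\tau=\{q\in\mathcal U:q\le\tau\}$ is nonempty, convex, closed and bounded in $L^2$, so it is weakly compact. Let $q$ maximize $\int Gq$ over it, and put $N=\|q\|_\infty$. We bound $N$ independently of $\tau$, and may assume $N>32/\omega^2$.

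**Step 2: an exchange of mass.** Fix $1\le B\le\omega^2N/32$ and $0<\theta\le1$. Put
$$
E_+=\{q>N/2\},\qquad E_-=E_\theta\cap\{q\le B\}.
$$
These sets are disjoint, and $|E_+|>0$. Suppose that $|E_-|>0$, and define
$$
q^{(t)}=q-t\,\frac{\mathbf 1_{E_+}}{|E_+|}+t\,\frac{\mathbf 1_{E_-}}{|E_-|}.
$$
For small $t>0$ this is a density bounded by $\tau$. It is at least $N/4$ on $E_+$ and at most $2B$ on $E_-$.

Put $u=2B/\omega$. Then $q^{(t)}/p_j\le u$ on $E_-$ and $q^{(t)}/p_j\ge4u$ on $E_+$. By convexity,
$$
D_j(q^{(t)})-D_j(q)\le\int_{E_+\cup E_-}\phi_j'\Big(\frac{q^{(t)}}{p_j}\Big)(q^{(t)}-q)\le-t\{\phi_j'(4u)-\phi_j'(u)\}. \tag{2}
$$
The difference in braces is $\log4$ for KL and $1/(2\sqrt u)$ for HD. Both constraints thus have slack at least $ctB^{-1/2}$, while the objective has decreased by at most $t\theta$.

Lemma 3(i) now gives $q'\in\mathcal U_\tau$ with
$$
\int Gq'\ge\int Gq+t(c_1B^{-1/2}-\theta),
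$$
where we may take $c_1\le1$. For $\theta=c_1B^{-1/2}/2$ this contradicts optimality. Hence $E_-$ is null for that $\theta$, and Lemma 2(i) yields $|\{q>B\}|\ge cB^{-\kappa/2}$.

**Step 3: counting mass.** In case (R1),
$$
1=\int_0^\infty|\{q>B\}|\,dB\ge c\int_1^{\omega^2N/32}B^{-\kappa/2}\,dB\ge c\log\frac{\omega^2N}{32},
$$
so $N\le C$.

In case (R2), inequality (2) gives slack $t\log4$ in both constraints. In case (R3), it gives that slack in the source constraint and preserves the target constraint, so Lemma 3(ii) applies. In both cases Step 2 works with $\theta$ independent of $B$. It gives $|\{q>B\}|\ge c$, and again $N\le C$.

The maximum over $\mathcal U_\tau$ is therefore the same for all large $\tau$. Since bounded densities suffice in the definition of $\Psi$, it equals $\Psi(G)$. ∎

**Remark 6 (The separated regime).** The HD/HD formula in KV's Section 3.3 assumes primal attainment and a dual parameter $\nu>\max G$. In case (R1) both hold automatically. Their optimality equation reads $(\nu-G)\sqrt{q_G}=\lambda_S\sqrt{p_S}+\lambda_T\sqrt{p_T}$. The margin gives $\lambda_S+\lambda_T>0$, and boundedness of $q_G$ then gives $\nu>\max G$.

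## 4 Minimax bounds for the loss-aware risk

Define
$$
r_n=\begin{cases}
n^{-1/2},&\text{HD/HD or KL/HD},\ \kappa\le2,\\
\varepsilon_n,&\text{HD/HD},\ \kappa>2,\\
\varepsilon_n/\log n,&\text{KL/HD},\ \kappa>2,\\
n^{-1/2}+n^{-2s/(2s+d)},&\text{KL/KL}.
\end{cases}
$$

**Theorem 7 (Minimax rates).** *Under Assumptions 1 and 2, there is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$ and all large $n$, the pairings HD/HD and KL/HD satisfy*
$$
c\,r_n\le\mathcal E_n\le2\mathcal M_n\le C\,r_n .
$$
*For KL/KL, the same holds with $cn^{-1/2}$ on the left. The upper bounds hold for every $\gamma$ and do not use Assumption 2(b).*

**Idea of the proof.** For the upper bounds, we compute an adversary from half of the data and evaluate it on the other half. For the lower bounds, we build a conditional risk with a narrow ridge and tune its leftover mass to a level $\mu_n$. The adversary can place this mass on an undetectable bump of height $\varepsilon_n$ anywhere along the ridge. An HD source ball permits constant $\mu_n$, while a KL source ball permits $\mu_n\asymp1/\log n$.

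### 4.1 Proof of the upper bounds

The argument also covers the class $\Sigma_\gamma^S$ in case (R3).

**Step 1: the estimator.** Let $\|\cdot\|$ be the $L^2$ norm in the regular cases and the supremum norm otherwise. From the first half of the sample, Appendix A constructs $\widetilde G$ such that $\mathbb E\|\widetilde G-G\|^2$ is at most $Cn^{-2s/(2s+d)}$ or $C\varepsilon_n^2$, respectively.

Fix a finite subset of the class that is a $1/n$-net in the supremum norm. Let $\widehat G$ be its member closest to $\widetilde G$ in $\|\cdot\|$. Then $\xi:=\|\widehat G-G\|\le2\|\widetilde G-G\|+1/n$ obeys the same moment bound.

In the regular cases put $\widehat q=q_{\widehat G}$ and $q^*=q_G$. Otherwise, let $\widehat q,q^*\in\mathcal U$ be $1/n$-optimal for $\widehat G$ and $G$. With $I$ indexing the second half of the sample and $\tau\ge0$, define
$$
\widehat\Psi=\int\widehat G\widehat q+\frac1{|I|}\sum_{i\in I}\frac{\widehat q(X_i)\wedge\tau}{p_S(X_i)}\{L_i-\widehat G(X_i)\}. \tag{3}
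$$

**Step 2: error decomposition.** Given the first half, $\widehat\Psi$ has mean $\int G\widehat q-\int(G-\widehat G)(\widehat q-\tau)_+$ and variance at most $\tau/(\omega|I|)$. Put $\Gamma=\Psi(G)-\int G\widehat q\ge0$. The conditional expected absolute error is at most
$$
\Gamma+\|\widehat G-G\|_\infty\int(\widehat q-\tau)_++C\sqrt{\tau/n}. \tag{4}
$$
Near-optimality of $q^*$ and $\widehat q$, together with Lemma 4, gives
$$
\Gamma\le\int(G-\widehat G)(q^*-\widehat q)+\frac2n,
\qquad
\int\frac{(q^*-\widehat q)^2}{(1+q^*+\widehat q)^{3/2}}\le C\Big(\Gamma+\frac1n\Big). \tag{5}
$$

**Step 3: the regular cases.** Let $\tau$ be the bound in Theorem 5, so that the middle term of (4) vanishes. By (5) and Cauchy–Schwarz, $\Gamma\le C\xi(\Gamma+1/n)^{1/2}+2/n$. Hence $\Gamma\le C(\xi^2+1/n)$, and
$$
\mathbb E|\widehat\Psi-\Psi(G)|\le C\big(n^{-1/2}+n^{-2s/(2s+d)}\big). \tag{6}
$$
If $\kappa\le2$, then $d/s\le\kappa\le2$, and the second term is at most the first.

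**Step 4: HD/HD with $\kappa>2$.** Take $\tau=0$. By (5), $\Gamma\le2\xi+2/n$. The expectation of (4) is therefore at most $C\varepsilon_n$.

**Step 5: KL/HD with $\kappa>2$.** Take $\tau=n^{\min\{s,d\}/(4s+2d)}$. The integrand of $D_S(q)$ is nonnegative, and on $\{q>\tau\}$ it is at least $q\{\log(\omega\tau)-1\}$. Thus, for large $n$,
$$
\int_{\{q>\tau\}}q\le\frac C{\log n},\qquad q\in\mathcal U. \tag{7}
$$
Split $\mathcal X$ according to whether $\max\{q^*,\widehat q\}\le\tau$. On that set, use Cauchy–Schwarz, the second inequality in (5), and $\Gamma\le2\xi+2/n$. On its complement, use (7). This gives
$$
\|q^*-\widehat q\|_1\le C\tau^{3/4}(\xi+1/n)^{1/2}+\frac C{\log n}.
$$
By the first inequality in (5) and by (7), the quantity (4) is at most
$$
C\Big\{\frac{\xi}{\log n}+\tau^{3/4}(\xi+1/n)^{3/2}+\sqrt{\tau/n}\Big\}.
$$
Both $\tau^{3/2}\varepsilon_n$ and $\tau/(n\varepsilon_n^2)$ are $O(n^{-c})$. Since $\mathbb E\xi^2\le C\varepsilon_n^2$, the expectation is at most $C\varepsilon_n/\log n$. ∎

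### 4.2 Proof of the lower bounds

We use the standard fact that the two error probabilities of any test between laws $P$ and $Q$ sum to at least $1-\frac12\sqrt{\chi^2(Q\Vert P)}$.

**Step 0: the parametric bound.** For small $a>0$, let $\eta=y+a\cos(2\pi x_1)$, with $y$ chosen so that $\Psi(\eta)=\Psi(1-\eta)$. Then $|y-1/2|\le a$. The functions $\eta_\pm=\eta\pm a/\sqrt n$ satisfy
$$
\Psi(\eta_\pm)-\Psi(1-\eta_\pm)=\pm2a/\sqrt n .
$$
They and their complements lie in $\Sigma$. By Lemma 2(ii) their margins are positive, and these margins do not depend on $n$. The $\chi^2$ divergence between the two sample laws is at most $\exp(Ca^2)-1$. Hence $\mathcal E_n\ge cn^{-1/2}$ for every pairing and all small $\gamma$.

From now on, the target divergence is HD and $\kappa>2$.

**Step 1: a smooth path across the target sphere.** Mix $q_1$ with a small amount of $q_0$ and truncate. This gives a bounded density with $D_S<\rho_S$ and $D_T>\rho_T$.

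Call a function a *polynomial* if it is an algebraic polynomial in the first $k$ coordinates and a trigonometric polynomial in the others. By the Lusin and Stone–Weierstrass theorems, every bounded nonnegative measurable function is an almost-everywhere limit of uniformly bounded, strictly positive polynomials. Bounded convergence therefore provides strictly positive polynomials $R_0,R_1$ and $\sigma'>0$ such that $R_0p_T$ and $R_1p_T$ are densities and
$$
D_S(R_ip_T)\le\rho_S-2\sigma'\quad(i=0,1),\qquad D_T(R_0p_T)<\rho_T<D_T(R_1p_T).
$$
A small perturbation, after decreasing $\sigma'$, makes $1,R_0,R_1$ linearly independent.

For $t\in[0,1]$, put $g_t=\{(1-t)R_0+tR_1\}^{-1/2}$. These functions are uniformly bounded in $C^s$ and uniformly positive. We have $\mu(g_0)>0>\mu(g_1)$, and convexity gives $D_S(q_{g_t})\le\rho_S-2\sigma'$.

Each $g_t$ is real analytic and nonconstant, so its level sets are null. Consequently there is $\theta\in(0,1]$ with
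$$
P_T\{|g_t-z|\le\theta\}\le A^2/8\qquad\text{for all }t\in[0,1],\ z\in\mathbb R. \tag{8}
$$
Otherwise, a convergent sequence of counterexamples with $\theta\to0$ would produce a level set of positive probability.

**Step 2: a well with a flat bottom.** Put $\kappa_\perp=\sum_{i<d}1/s_i$. We claim that $\kappa_\perp+1/s>2$. There are three cases.

- If $s_d=s$, the left side equals $\kappa$.
- If $k=d$ and $s>1$, then $\kappa=d\ge3$, so $\kappa_\perp\ge2$.
- If $k<d$ and $s>2$, then $\kappa$ is a multiple of $1/2$, so $\kappa_\perp=\kappa-1/2\ge2$.

Choose $\zeta\in(0,1)$ with $\kappa':=\kappa_\perp+(1-\zeta)/s>2$. Represent periodic coordinates in $[-1/2,1/2]$. For small $b>0$, put $\ell=b^{1-\zeta}$ and
$$
F_b(x)=b^s+\sum_{i<d}|x_i|^{s_i}+(|x_d|-\ell)_+^s .
$$
The set $\{F_b\le u\}$ is empty for $u<b^s$. For $b^s\le u\le1$ we have $\ell\le u^{(1-\zeta)/s}$. Hence, uniformly in $b$,
$$
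|\{F_b\le u\}|\le Cu^{\kappa'},\qquad0<u\le1. \tag{9}
$$

Let $\chi$ be smooth and nondecreasing, with $\chi(u)=u$ for $u\le1/2$ and $\chi(u)=1$ for $u\ge1$. For small $w>0$, put $W=\chi(F_b/w)$. This function equals one outside $\{\|x\|_\infty<1/4\}$, so it is well defined on $\mathcal X$. Each summand of $F_b$ is bounded in $C^s$, so $\|W\|_{C^s}\le C(w)$ uniformly in $b$.

Fix $v\in(2,\kappa')$. Since $\chi(u)\ge\min\{u,1\}/2$, summing (9) over dyadic levels gives
$$
\int_{\{W<1\}}W^{-v}\le Cw^{\kappa'}. \tag{10}
$$

Put $f_{t,b}=g_tW$. It equals $g_t$ outside $\{W<1\}$. On $\{W<1\}$, the integrands defining $Z_1(f_{t,b})$, $Z_2(f_{t,b})$ and $D_S(q_{f_{t,b}})$ are at most $CW^{-v}$. For KL this uses $u\log u\le Cu^{v/2}$. By (10), these three quantities converge to their values at $g_t$ as $w\to0$, uniformly in $t$ and small $b$.

We may therefore fix $w$ and $\mu_0>0$ so that, for all $t$ and all small $b$,
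$$
D_S(q_{f_{t,b}})\le\rho_S-\sigma',\qquad
\mu(f_{0,b})\ge\mu_0,\qquad \mu(f_{1,b})<0,\qquad
P_T\{W<1\}\le A^2/8. \tag{11}
$$

**Step 3: tuning and placing the leftover mass.** Take $b=(\log n/n)^{1/(2s+d)}$, so that $b^s=\varepsilon_n$. For a small constant $c_0\le\mu_0$, put
$$
\mu_n=c_0\ \text{ for HD/HD},\qquad\mu_n=c_0/\log n\ \text{ for KL/HD}.
$$
By (11) and continuity in $t$, there is $t$ such that $f:=f_{t,b}$ has $\mu(f)=\mu_n$.

Let $K=\lfloor\ell/(3b)\rfloor-1$, which is at least $n^c$ for large $n$. For $1\le j\le K$, put $z_j=(0,\dots,0,3jb)$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $[-1,1]^d$ and equals one on $[-1/2,1/2]^d$. The functions $\psi_j(x)=\psi\{(x-z_j)/b\}$ have disjoint supports.

Let $u_j$ be the uniform density on $z_j+[0,b^{s+1}]^d$. On this cube $\psi_j=1$. Also $F_b\le db^s$ there, because $(s+1)s_i\ge s$. Hence $f\le C_2\varepsilon_n$ on the cube, for a constant $C_2$.

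Define
$$
\bar q_j=(1-\mu_n)q_f+\mu_nu_j .
$$
By Lemma 1, $\bar q_j$ lies in the target ball. We have $D_S(u_j)\le2$ for HD and $D_S(u_j)\le C\log n$ for KL. Convexity and (11) give $D_S(\bar q_j)\le\rho_S-\sigma'+Cc_0$. Thus $\bar q_j\in\mathcal U$ once $c_0$ is small.

**Step 4: separation.** For a small constant $a>0$, put
$$
\eta_0=y-af,\qquad\eta_j=\eta_0+a(C_2+1)\varepsilon_n\psi_j\quad(1\le j\le K).
$$
Lemma 1 gives
$$
\Psi(\eta_0)\le y-\frac{aA^2}{Z_1(f)},\qquad
\Psi(\eta_j)\ge\int\eta_j\bar q_j\ge y-\frac{aA^2}{Z_1(f)}+a\mu_n\varepsilon_n .
$$
Put $\Delta_n=a\mu_n\varepsilon_n/2$, and choose $y$ so that $\Psi(\eta_0)-\Psi(1-\eta_0)=-\Delta_n$. The left side equals $2y-1+\Psi(-af)-\Psi(af)$, so such a $y$ exists and $|y-1/2|\le Ca$. Since $1-\eta_j\le1-\eta_0$,
$$
\Psi(\eta_j)-\Psi(1-\eta_j)\ge\Delta_n\qquad(1\le j\le K).
$$
The classifier $0$ is thus better by $\Delta_n$ under $\eta_0$, and worse by at least $\Delta_n$ under every other $\eta_j$.

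**Step 5: membership in the class.** The functions $f$ and $\varepsilon_n\psi_j$ are bounded in $C^s$ uniformly in $n$. For small $a$, all $\eta_j$ and $1-\eta_j$ with $0\le j\le K$ therefore lie in $\Sigma$ and take values in $[1/4,3/4]$.

By (8) and (11), each of the sets $\{f\le\min f+\theta\}$ and $\{f\ge\max f-\theta\}$ has $P_T$-probability at most $A^2/4$. Lemma 2(ii) shows that $\eta_0$ and $1-\eta_0$ have margin at least $a\theta A^2/4$. The margin is 2-Lipschitz in the supremum norm. For large $n$, all the functions thus have margin at least $a\theta A^2/8$. Let $\gamma_0$ be no larger than this number and the margins in Step 0.

**Step 6: indistinguishability.** Let $\mathbb P_j$ be the sample law under $\eta_j$, and let $\lambda_j$ be the likelihood ratio of one observation relative to $\eta_0$. For $1\le i,j\le K$,
$$
\mathbb E_0[\lambda_i\lambda_j]=1+\int\frac{(\eta_i-\eta_0)(\eta_j-\eta_0)}{\eta_0(1-\eta_0)}\,p_S .
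$$
This equals one for $i\ne j$ and is at most $1+Ca^2b^{2s+d}$ for $i=j$. Therefore
$$
\chi^2\Big(\frac1K\sum_{j=1}^K\mathbb P_j\,\Big\Vert\,\mathbb P_0\Big)\le\frac{\exp(Ca^2nb^{2s+d})}K=\frac{n^{Ca^2}}K .
$$
The constant $C$ does not depend on $a$, so this tends to zero when $a$ is small. For large $n$, every rule then selects the worse classifier with probability at least $1/4$ under some $\eta_j$, $0\le j\le K$. Hence $\mathcal E_n\ge\Delta_n/4\ge c\,r_n$. ∎

### 4.3 Finite classes and estimated anchors

**Corollary 8 (Extensions of the upper bounds).** *Let Assumptions 1 and 2(a) hold.*

(i) *Let $\mathcal H$ be finite with every $G_h\in\Sigma_\gamma$, let $0<\delta<1$, and put $N=\lfloor n/\lceil8\log(|\mathcal H|/\delta)\rceil\rfloor$. If $N$ exceeds a constant, some rule $\widehat h$ satisfies, with probability at least $1-\delta$,*
$$
\Psi(G_{\widehat h})\le\min_{h\in\mathcal H}\Psi(G_h)+Cr_N .
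$$

(ii) *Let $\widehat p_S,\widehat p_T$ be densities computed independently of the $n$ observations. Condition on values with $\|\widehat p_j-p_j\|_\infty\le e$, where $e$ is below a small constant. Then an estimator that uses these densities in place of $p_S,p_T$ has expected error at most $C(r_n+e)$ on $\Sigma_\gamma$.*

*Proof.* (i) Split the sample into $\lceil8\log(|\mathcal H|/\delta)\rceil$ blocks of size $N$. For each $h$, take the median of the estimates (3) over the blocks. By Markov's inequality, each estimate has error at most $Cr_N$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all medians have this accuracy with probability at least $1-\delta$. Choose the hypothesis with the smallest median.

(ii) Replacing $p_j$ by $\widehat p_j$ changes $D_j(q)$ by $\int q\log(p_j/\widehat p_j)$ for KL and by $2\int\sqrt q(\sqrt{p_j}-\sqrt{\widehat p_j})$ for HD. Both changes are at most $Ce$ in absolute value.

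If $q$ is feasible for either pair of anchors, then $(1-t)q+tq_0$ with $t=2Ce/\sigma$ is feasible for the other. Thus $\Psi$ and $\Psi_T$ change by $O(e)$ uniformly on $\Sigma$. The estimated problem satisfies the assumptions with $\omega/2$, $\sigma/2$ and $\gamma/2$. For the class $\Sigma_\gamma$, our constants depend on the anchors only through these numbers and $\|q_0\|_\infty$.

Run the estimator of Section 4.1 for the estimated problem. Dividing by $\widehat p_S$ adds $O(e)$ to the bias of the pilot and to the conditional mean of (3). Steps 3 and 4 then give the claim. For KL/HD with $\kappa>2$, Step 5 is unchanged if $e\le\varepsilon_n$. If $e>\varepsilon_n$, insert $\Gamma\le2\xi+2/n$ directly into (4). ∎

For $\beta$-Hölder covariate densities on the cube and at least of order $n$ unlabeled target points, the estimators in KV's Section 4.7 give $e\lesssim(\log n/n)^{\beta/(2\beta+d)}$ with high probability. When $\beta>s$ and $\kappa>2$, this is negligible for both Hellinger-target pairings.

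## 5 The contribution of the source anchor

Let the target ball be Hellinger and $\kappa>2$. Theorem 7 compares the target ball alone, HD/HD and KL/HD on the same class. It shows that an HD anchor leaves the minimax rate unchanged and that a KL anchor saves a factor $\log n$. The hard instances for KL/HD have leftover mass tending to zero. When that mass is fixed, the KL anchor saves more.

Call $G^\circ$ *condensing* if $f=\max G^\circ-G^\circ$ satisfies $\int f^{-2}<\infty$ and $\mu(f)>0$.

**Theorem 9 (Local gain from a KL anchor).** *Consider KL/HD under Assumptions 1 and 2. Let $G^\circ$ be condensing, with $0<G^\circ<1$ and $\|G^\circ\|_{C^s}<\Lambda$. Such functions exist if and only if $\kappa>2$. For every sufficiently small supremum-norm neighborhood $\mathcal N$ of $G^\circ$ in $\Sigma$ and all large $n$,*
$$
\inf_{\widehat\Psi}\sup_{G\in\mathcal N}\mathbb E|\widehat\Psi-\Psi_T(G)|\ge c\,n^{-s/(2s+d)},
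$$
*whereas*
$$
\inf_{\widehat\Psi}\sup_{G\in\mathcal N}\mathbb E|\widehat\Psi-\Psi(G)|\le C\big(n^{-1/2}+n^{-2s/(2s+d)}\big).
$$
*The suprema are over all loss laws with conditional mean in $\mathcal N$, and the constants may depend on $G^\circ$.*

*Proof.* **Step 1: existence.** If $\kappa\le2$, Lemma 2(i) gives $\int f^{-2}=\infty$ for every member of $\Sigma$. If $\kappa>2$, take $G^\circ=1/2-aW$, where $W=\chi(w^{-1}\sum_i|x_i|^{s_i})$. The argument for (10), with $\kappa$ in place of $\kappa'$, shows that $Z_1(W)$ and $Z_2(W)$ tend to one as $w\to0$. Hence $\mu(aW)=\mu(W)\to1-A^2>0$. Choose $w$ small and then $a$ small.

**Step 2: the target ball alone.** Let $x^*$ maximize $G^\circ$. Apply Lemma 1 with densities $u$ concentrating at $x^*$. This gives $\Psi_T(G^\circ)=\max G^\circ-A^2/Z_1(f)$, and shows that no density attains this value.

Put $b=n^{-1/(2s+d)}$ and $G'=G^\circ+ab^s\psi\{(\cdot-x^*)/b\}$. For small $a$ and large $n$, we have $G'\in\mathcal N$. The same densities give
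$$
\Psi_T(G')\ge\Psi_T(G^\circ)+\mu(f)\,ab^s .
$$
With Bernoulli losses, the $\chi^2$ divergence between the two sample laws is at most $\exp(Ca^2)-1$. This proves the lower bound.

**Step 3: both balls.** The KL constraint makes $\mathcal U$ uniformly integrable. It is also convex and, by Fatou's lemma, closed in $L^1$. By the Dunford–Pettis theorem it is weakly compact, as KV note in their Section 3.3. Thus $\Psi(G^\circ)$ is attained, and Step 2 forces $\Psi(G^\circ)<\Psi_T(G^\circ)$. Both functionals are Lipschitz, so a neighborhood of $G^\circ$ lies in $\Sigma_\gamma^S$ for some $\gamma>0$. This is case (R3), and (6) applies. ∎

## 6 Discussion

Under bounded overlap, the three pairings of KV have the same loss-agnostic sampling rate. Their loss-aware criteria can have different rates. With a Hellinger target ball, the rate $n^{-1/2}$ survives exactly when $\kappa\le2$. For $s\ge2$ this condition is $d+k\le4$, so the boundary of the domain affects the minimax exponent. Above the threshold, no weighting scheme, iteration or amount of unlabeled data removes the obstruction.

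Several questions remain. The KL/KL bound is sharp for $s\ge d/2$, but we do not claim sharpness below that level. Higher-order corrections of the kind used by Birgé and Massart (1995) may improve it. Our upper bounds cover finite hypothesis classes and use a net that is not designed for efficient computation. They do not establish convergence of the iteration proposed by KV. Finally, when $\kappa\le2$, we have not determined the optimal dependence on errors in the covariate densities.

## Appendix A. The pilot estimator

Partition $\mathcal X$ into $J^d\le n$ cubes of side $1/J$. Let $(\pi_l)$ be an orthonormal basis of the piecewise polynomials of degree at most $\lceil s\rceil-1$, obtained by rescaling one fixed basis to each cube. Each cube supports a bounded number of basis functions, and $\|\pi_l\|_\infty\le CJ^{d/2}$. The associated projection $\Pi$ is therefore bounded on $L^\infty$ uniformly in $J$. It reproduces piecewise polynomials, so Taylor's formula gives $\|\Pi G-G\|_\infty\le CJ^{-s}$ on $\Sigma$.

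Let $\widehat a_l$ be the average of $L_i\pi_l(X_i)/p_S(X_i)$ over the first half of the sample, and put $\widetilde G=\sum_l\widehat a_l\pi_l$. Then $\mathbb E\widetilde G=\Pi G$. Each summand in $\widehat a_l$ has variance at most $1/\omega$ and magnitude at most $CJ^{d/2}$. Orthonormality gives
$$
\mathbb E\|\widetilde G-G\|_2^2\le C\Big(J^{-2s}+\frac{J^d}n\Big).
$$
Bernstein's inequality and a union bound over the coefficients give
$$
\mathbb E\|\widetilde G-G\|_\infty^2\le C\Big\{J^{-2s}+\frac{J^d\log n}n+\Big(\frac{J^d\log n}n\Big)^2\Big\}.
$$
The choices $J\asymp n^{1/(2s+d)}$ and $J\asymp(n/\log n)^{1/(2s+d)}$ yield the two bounds used in Section 4.1. If $p_S$ is replaced by $\widehat p_S$ as in Corollary 8, the mean becomes $\Pi(Gp_S/\widehat p_S)$, which is within $Ce$ of $\Pi G$ in the supremum norm.
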